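# The Capacity of Regenerating Codes with Random Helpers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cut-set bound for regenerating codes assumes worst-case failures and helpers. If each repair contacts $d$ nodes, it limits the file to a size that does not grow with the number $n$ of nodes. We determine the capacity of the same repair process when these choices are random. Nodes have independent exponential lifetimes. A newcomer downloads one packet from each of $d\ge2$ uniformly random helpers and stores an integer number $\alpha\le d$ of packets. A data collector reaches each node independently with probability $a$.**

**For fixed $d,\alpha,a$ and large $n$, there is a sharp threshold at $Cn$ packets, where $C>0$ is the value of an explicit $\alpha$-dimensional control problem. Below it, random linear coding over a field of size independent of $n$ keeps the file available for a time exponential in $n$. Above it, every code fails within a constant number of node lifetimes, even if it knows the future. For $\alpha=1$ we solve the control problem in closed form and show that storing the XOR of the downloaded packets achieves capacity. With two helpers and $a\ge1/2$, the capacity is $2\ln2-1$.**

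## I. Introduction

A storage system built from unreliable peers must keep replacing the coded data that departing peers take with them. Dimakis, Godfrey, Wu, Wainwright and Ramchandran [1] expressed this process as a flow problem. Suppose that each node stores $\alpha$, that a newcomer downloads $\beta$ from each of any $d$ survivors, and that any $k$ nodes must recover the file. They showed that the largest file size is

$$\sum_{i=0}^{\min\{d,k\}-1}\min\{\alpha,(d-i)\beta\}.\tag{1}$$

This expression does not grow with the number $n$ of nodes. To spread one file efficiently over a large network with this guarantee, every repair must contact a constant fraction of the network. The cause is a special history, in which each newcomer downloads from the newcomers just before it and the collector reads only newcomers. Peers that fail and find each other at random almost never produce this history. The evaluation in [1] in fact uses a probabilistic model of failures and availability. That paper counts the large number of helpers as a drawback, and leaves open the effect of node dynamics and the use of small fields.

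The simplest example shows what is at stake. Let each node store one packet. When a node fails, its replacement picks two nodes at random and stores the XOR of their packets. The bound (1) allows a file of two packets. We show that this rule keeps $0.386n$ packets for an exponentially long time, readable from a random half of the nodes. We also show that no code, over any alphabet, can keep $0.387n$ packets with the same downloads. The exact constant is $2\ln2-1$.

More generally, we find the capacity under random failures and random helpers for every $d\ge2$, every availability, and every integer ratio $\alpha/\beta\le d$. Integer ratios are the ones at which the tradeoff (1) has its corners. The optimal codes need no coordinator, no table of helpers, and no knowledge of what other nodes store. As $\alpha/\beta$ and $d$ grow, the capacity approaches the tradeoff of [1] for repair from all $n-1$ survivors.

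Section II discusses related work. Section III defines the model and states the results, and Section IV evaluates them at the availabilities reported in [1]. The proofs are in the Appendix.

## II. Background and Related Work

### A. Regenerating codes and helper selection

Wu [2] showed that (1) can be maintained forever over a fixed finite field. Gao and Shum [3] achieve this with uncoded helpers chosen by a prescribed rule. Their sufficient field size is exponential in $n$ when $k$ is proportional to $n$.

Designated helpers can beat (1), as in locally repairable codes [4] and in the schemes of Hollmann [5] and of Ahmad and Wang [6]. They can also beat random helpers, but the newcomer must then reach particular nodes. We keep the assumption of [1] that the code has no say in who helps.

### B. Random failures and random repair

Luby [7] gave a lower bound on the repair traffic of an arbitrary repairer under Poisson failures, which is tight as the storage overhead tends to zero. Elishco and Barg [8] studied time-averaged capacity under random failures with unequal repair bandwidths.

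The closest works study network coding with a few random helpers. Nguyen, Nguyen, Kovchegov and Le [9] obtained expected lifetimes exponential in the number of peers. Abdrashitov and Médard [10] studied the long-term durability of such systems analytically and numerically. The random repair scheme and the observation that it is durable therefore predate this paper. To our knowledge, the largest sustainable file size, the matching converse, and the optimality of XOR were not known.

### C. Methods

We track the expected rank of a random sample of the stored data. Its derivative is a version of the EXIT function of coding theory [11]. Coja-Oghlan et al. [12] showed that the rank of a sparse random matrix is asymptotically independent of the field, using random perturbations to remove short linear relations. Our treatment of XOR is in that spirit. The use of Hamilton–Jacobi inequalities for mean-field systems, and of contact with a smooth test function to control fluctuations, follows Mourrat [13]. We also use an exponential drift bound in the manner of Hajek [14].

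Storage adds a difficulty that limit theorems for the rank do not address. Losing $o(n)$ dimensions per node lifetime would eventually destroy the file. We must show that not one dimension is lost for an exponentially long time.

## III. Analysis

### A. The Random Information Flow Graph

We measure data in packets, so $\beta=1$. Fix integers $d\ge2$ and $1\le\alpha\le d$, and an availability $a\in(0,1]$.

There are $n$ nodes, each storing $\alpha$ packets and failing independently at rate one. A failed node is replaced at once. The newcomer downloads one packet from each of $d$ distinct survivors, chosen uniformly at random. A collector arriving at time $t$ reads each node independently with probability $a$.

These events define an information flow graph as in [1]. Each node is an input vertex joined to an output vertex by an edge of capacity $\alpha$. Each download is an edge of capacity one from the helper's output to the newcomer's input. The source feeds the initial nodes, and the nodes that are read feed the collector.

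The file consists of $M$ independent uniform packets over a finite alphabet. A *code* specifies the initial contents, each helper's message as a function of its content, each newcomer's content as a function of its downloads, and a decoder. These functions may be nonlinear and randomized. They may depend on the entire graph, including its future.

Two simple codes will suffice. Both start with independent uniformly random linear combinations of the file packets.

- **The random linear code over $\mathbb F_q$.** A helper sends a uniformly random combination of its packets. A newcomer stores $\alpha$ independent uniformly random combinations of its downloads.
- **The XOR code**, for $\alpha=1$, over $\mathbb F_2$. A helper sends its packet. A newcomer stores the sum of its downloads.

As in [1], packets carry their coding vectors. We do not count this overhead, which is negligible for long packets.

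### B. Storage-Bandwidth-Availability Tradeoff

Let $\Delta=\{x\in\mathbb R^\alpha:1\ge x_1\ge\dots\ge x_\alpha\ge0\}$, with $x_0=1$ and $x_j=0$ for $j>\alpha$. A point $x\in\Delta$ describes a random variable $F\in\{0,\dots,\alpha\}$ with $\Pr(F\ge j)=x_j$. Write

$$\pi_j=x_j-x_{j+1},\qquad u=(\pi_0,\dots,\pi_{\alpha-1}),\qquad |x|=\sum_{j=1}^\alpha x_j.$$

For $\sigma\in[0,1]$, let $N_r$ be a $\mathrm{Binomial}(r,\sigma)$ variable independent of $F$. Define the polynomials

$$\lambda(x,\sigma)=d\Pr(F>N_{d-1}),\qquad L(x,\sigma)=\mathbb E\big[F\,\mathbf 1\{N_d>F\}\big],\qquad b(x,\sigma)=\lambda u-x.$$

A *control* is a measurable function $\sigma(t)\in[0,1]$. It moves $x$ according to $\dot x=b(x,\sigma)$. This is the evolution of the law of a counter that increases at rate $\lambda$, up to $\alpha$, and resets to zero at rate one. Hence $x$ stays in $\Delta$. Set

$$V_T(x)=\inf_{\sigma(\cdot)}\left\{\int_0^TL(x(t),\sigma(t))\,dt+|x(T)|\ :\ x(0)=x\right\},\tag{2}$$

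$$V(x)=\inf_{T\ge0}V_T(x),\qquad C(a)=V(a,\dots,a).\tag{3}$$

*Theorem 1:* Fix $d,\alpha,a$ as above and $R>0$, and let $M=\lfloor Rn\rfloor$.

(i) Suppose $R<C(a)$. There is a $q_0$, independent of $n$, such that for each prime power $q\ge q_0$ the following holds for some $c>0$ and all large $n$. Under the random linear code over $\mathbb F_q$, a collector arriving at any given time $t\le e^{cn}$ recovers the file with probability at least $1-e^{-cn}$. If $\alpha=1$, the same holds for the XOR code.

(ii) Suppose $R>C(a)$. There are $T,c>0$ such that, for all large $n$ and every code, a collector arriving at any given time $t\ge T$ recovers the file with probability at most $e^{-cn}$.

Thus the optimal system stores $\alpha/C(a)$ times the file size, and transfers $d/C(a)$ times the file size per mean node lifetime.

The exponential order in (i) cannot be improved. Fix a set of $\lfloor M/(2\alpha)\rfloor$ nodes. In each unit of time, with probability $e^{-O(n)}$, all other nodes are replaced using helpers from this set alone. This creates a cut of capacity at most $M/2$.

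Informally, (2) runs backward in time from the collector. The counter $F$ is the number of packets requested from a typical node, and $\sigma$ is the chance that a helper has something new to offer. Requests pass from newcomers to their helpers, and $L$ is the rate at which the cut is paid for.

### C. Special Cases: Whole-Packet Repair and Many Helpers

When helpers send all they store, the control problem can be solved exactly.

*Corollary 1:* Let $\alpha=1$, and let $y(x)$ be the largest root in $[0,1]$ of

$$y=1-\big(1-(1-x)y\big)^d.$$

Then $C(a)=\int_0^ay(x)\,dx$. In particular,

$$C(a)=1-\sum_{j\ge1}\frac1{j(dj+1)}\qquad\text{for all }a\ge1-\frac1d.\tag{4}$$

For $d=2$, $C(a)=-2\ln(1-a)-a/(1-a)$ when $a\le1/2$, and $C(a)=2\ln2-1$ otherwise.

So for $\alpha=1$, a collector can miss a fraction $1/d$ of the nodes at no cost in capacity. Since a code may leave storage unused, the corollary also shows that $C(a)>0$ for every $\alpha$.

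At the other extreme, consider the system of [1] with the same storage $\alpha$ and the same total download $d$, but with all $n-1$ survivors helping and $k=an$. By (1), its capacity per node tends to

$$C_\infty(a)=\int_0^a\min\{\alpha,d(1-z)\}\,dz.$$

*Corollary 2:* For all $d,\alpha,a$ as above, $\;C_\infty(a)-3\alpha^{2/3}\le C(a)\le C_\infty(a)$.

Since $C_\infty(a)\ge a\alpha/2$, the relative gap is at most $6/(a\alpha^{1/3})$. Making packets smaller scales $\alpha$ and $d$ together. In the random model, therefore, the tradeoff of [1] can be approached to any fixed accuracy with a number of helpers and a field size that do not depend on $n$.

## IV. Evaluation

Table I evaluates Corollary 1 at the four availabilities estimated in [1]. The entries are large-$n$ limits in our model, not simulations of the traces.

| Trace | $a$ | $C(a)$, $d=2$ | $C(a)$, $d=3$ |
|---|---|---|---|
| PlanetLab | 0.97 | 0.386 | 0.555 |
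| Microsoft PCs | 0.91 | 0.386 | 0.555 |
| Skype | 0.65 | 0.386 | 0.554 |
| Gnutella | 0.38 | 0.343 | 0.373 |

TABLE I. Capacity in packets per node for $\alpha=1$.

Even with unlimited repair traffic, the capacity could not exceed $a$. At the Gnutella availability, the XOR of two random packets attains 90% of this limit, and the XOR of three attains 98%.

## V. Conclusions

With random failures and random helpers, regenerating codes have a capacity linear in the number of nodes. Across this capacity, the time for which a file can be kept available drops from exponential to constant. Uncoordinated linear repair is optimal, and for whole-packet downloads so is XOR.

We have not determined the capacity for nonintegral $\alpha/\beta$ or for other lifetime distributions. Nor have we optimized $q_0$, the exponent $c$, or the size of the coding vectors.

## VI. Appendix

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. The constant $c>0$ may change between uses. All estimates are uniform over the state of the system.

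We use Azuma's inequality and its bounded-differences form [15]: a function of $O(n)$ independent variables, each able to change it by $O(1)$, has variance $O(n)$ and is within $\varepsilon n$ of its mean w.o.p. We also use three standard facts about a uniform $r\times K$ matrix over $\mathbb F_q$:

- It fails to have full rank with probability at most $1/(q-1)$.
- Its expected rank is $\min\{r,K\}-O(1)$.
- Its rows fail to span $\mathbb F_q^K$ with probability at most $q^{K-r}$.

Put $e_q=1/(q-1)$ for the random linear code and $e_q=0$ for the XOR code.

Let $g(x,\sigma)=\mathbb E\min\{F,N_d\}$. Then $\partial_\sigma g=\lambda$, which is nonnegative and nonincreasing in $\sigma$. Also $\sigma\lambda=\mathbb E[N_d\mathbf 1\{N_d\le F\}]$, so $L=g-\sigma\lambda$. By concavity, for all $\sigma,\sigma'\in[0,1]$,

$$g(x,\sigma')\le L(x,\sigma)+\lambda(x,\sigma)\,\sigma',\quad\text{with equality if }\sigma'=\sigma.\tag{5}$$

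### A. The rank profile

Run either code with coding vectors in $\mathbb F_q^K$. The *state* is the list of stored coding vectors, and $W_v$ is their span at node $v$. A *probe* of $v$ is an independent copy of what $v$ would send as a helper. It is a uniform vector of $W_v$ in the random linear code, and the stored vector in the XOR code. If $W_v\not\subseteq S$ for a subspace $S$, a probe of $v$ lies outside $S$ with probability at least $1/2$.

Fix a state and $x\in\Delta$. Take $F_v$ probes of each node $v$, where the $F_v$ are independent copies of $F$. Let $S=S_x$ be the span of all these probes, and let $S^{-v}$ be the span with those of $v$ omitted. The *rank profile* of the state is

$$\psi(x)=\tfrac1n\,\mathbb E\dim S_x.$$

Let $D(x)$ be the expected change of $n\psi(x)$ at the next repair. Let $G(x)$ be the expected dimension that the newcomer's probes add to $S^{-v}$, where $v$ is the failed node and the number of probes is a fresh copy of $F$. Finally, for a subspace $S'$, let $\mu(S')$ be the probability that a fresh probe of a uniform node lies outside $S'$.

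*Lemma 1:* In every state, the following hold.

(a) $\psi$ is a polynomial with $\psi(0)=0$ and $0\le\partial_j\psi\le1$. The map $r\mapsto\psi(rx)$ is concave on $[0,1]$. One repair changes $n\psi(x)$ by at most $\alpha$.

(b) $D=G-x\cdot\nabla\psi$.

(c) $u\cdot\nabla\psi\le\mathbb E\mu(S)\le u\cdot\nabla\psi+e_q$.

(d) For uniform $v$ and $\pi_0>0$, $\;\mathbb E\mu(S^{-v})\le\mathbb E\mu(S)+(n\pi_0)^{-1/2}$.

*Proof:* For uniform $v$, let $p_j$ be the probability that the $j$-th probe of $v$ lies outside the span of $S^{-v}$ and the first $j-1$ probes of $v$. Raising $x_j$ moves probability from $F=j-1$ to $F=j$, so $\partial_j\psi=p_j$.

Replacing $x$ by $rx$ amounts to retaining each node with probability $r$. The second derivative in $r$ is a sum of mixed second differences of the dimension, which are nonpositive by submodularity. A repair alters one node, whose probes contribute between $0$ and $\alpha$ dimensions. This proves (a).

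Removing a uniform node loses $\sum_jx_jp_j$ dimensions on average, which gives (b). Next, $\mathbb E\mu(S)=\sum_{j=0}^\alpha\pi_jp_{j+1}$. Since $\alpha$ probes fail to span $W_v$ with probability at most $e_q$, we have $p_{\alpha+1}\le e_q$, and (c) follows.

For (d), note that for each $v$,

$$\pi_0\big(\mathbb E\mu(S^{-v})-\mathbb E\mu(S)\big)=\mathbb E\big[\mu(S)(\mathbf 1\{F_v=0\}-\pi_0)\big].$$

By Cauchy–Schwarz, the sum of the right sides over $v$ is at most $\sqrt{n\pi_0}$. ∎

To bound $G$ from below, we need the downloads to be new jointly and not only one at a time. For an integer $J\ge d$, define

$$\mu_J(S)=\min\{\mu(S'):S'\supseteq S,\ \dim S'\le\dim S+J\}.$$

*Lemma 2:* Fix $\delta\in(0,1)$ and $J\ge d$. In every state, the following hold.

(a) With probability $1-o(1)$, $\;\mu_J(S_x)\ge\big(\psi(x+\delta u)-\psi(x)\big)/\delta-o(1)$.

(b) $G(x)\ge\mathbb E\,g(x,\mu_J(S_x))-O(e_q+1/J+1/n)$, where the constant depends only on $d$.

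*Proof:* (a) Give each node with $F_v<\alpha$ one extra probe, independently with probability $\delta$. The resulting span $S^+$ has the law of $S_{x+\delta u}$. Let $X$ be the conditional expectation of $\dim S^+-\dim S$, given the $F_v$ and the original probes.

For any $S'$ in the definition of $\mu_J(S)$, the dimension of $S^+$ is at most $\dim S'$ plus the number of extra probes outside $S'$. Hence $X\le J+\delta n\mu_J(S)$. On the other hand, $X$ has mean $n(\psi(x+\delta u)-\psi(x))$, and it has variance $O(n)$ by bounded differences. Chebyshev's inequality gives (a).

(b) Condition on $S$ and put $\sigma=\mu_J(S)$. By submodularity, it suffices to count the dimensions that the newcomer adds to $S$. Up to total variation $O(1/n)$, the downloads $z_1,\dots,z_d$ are probes of independent uniform nodes.

For the random linear code, reveal the downloads in order. Each lies outside the span of $S$ and its predecessors with conditional probability at least $\sigma$. So their rank $Z$ modulo $S$ stochastically dominates $N_d$. The newcomer's $F$ probes come from two successive random linear maps. They have rank $\min\{F,Z\}$ modulo $S$, except with probability at most $2e_q$.

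For the XOR code, call a coset of $S$ *heavy* if it contains the vectors of more than $n/J$ nodes. Let $S'$ be generated by $S$ and the heavy cosets. There are at most $J$ of these, so $\mu(S')\ge\sigma$. If $\sum_iz_i\in S$, then either all $z_i$ lie in $S'$, or some $z_i$ lies in a coset that is not heavy and is determined by the other downloads. Thus

$$\Pr\Big(\sum_iz_i\in S\Big)\le(1-\sigma)^d+d/J.$$

Since $g(x,\sigma)=x_1(1-(1-\sigma)^d)$ when $\alpha=1$, the claim follows. ∎

### B. Proof of Theorem 1(ii)

Choose $\varepsilon,T>0$ and a control, started at $(a,\dots,a)$, whose total cost in (2) is less than $R-3\varepsilon$. We first bound the rank delivered by the random linear code, and then pass to cuts.

The newcomer adds to $S^{-v}$ at most $F$ dimensions, and at most the number of downloads outside $S^{-v}$. Therefore

$$G\le\mathbb E\,g(x,\mu(S^{-v}))+O(1/n).$$

By (5) and Lemma 1, for every $\sigma$,

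$$D(x)\le L(x,\sigma)+b(x,\sigma)\cdot\nabla\psi(x)+O\big(e_q+\min\{1,(n\pi_0)^{-1/2}\}\big).\tag{6}$$

Let $\bar\psi_t$ be the expected profile at time $t$, from any initial state. Repairs occur at rate $n$, so $\partial_t\bar\psi_t=\mathbb ED$. Along the chosen trajectory, (6) shows that $\frac{d}{dt}\bar\psi_{T-t}(x(t))$ is at least $-L$ minus the error term. Since $\dot\pi_0\ge1-(d+1)\pi_0$, we have $\pi_0(t)>0$ for $t>0$. Integrating, and using dominated convergence and $\bar\psi_0(x)\le|x|$, we get

$$\bar\psi_T(a,\dots,a)\le R-3\varepsilon+O(Te_q)+o(1),\tag{7}$$

where the $o(1)$ does not depend on $q$.

Start with $n\alpha$ independent coding vectors, and fix a flow graph with its collector. Routing along edge-disjoint paths is one choice of the coding and probing coefficients, and it makes $\dim S$ equal to the minimum cut. Hence a minor of that order is a nonzero polynomial in the coefficients. Random coefficients make it nonzero with probability tending to one as $q\to\infty$, as in [16]. Letting $q\to\infty$ in (7) with $n$ fixed shows that the expected minimum cut at time $T$ is at most $(R-3\varepsilon+o(1))n$.

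The minimum cut is concentrated. To see this, draw a vertex for each of the $n$ positions after each repair. Carry unchanged nodes forward, and join nodes to the collector, by edges of capacity $\alpha$. This preserves the maximum flow. Changing, inserting or deleting one repair now alters edges of total capacity $O(1)$, and so does changing whether one node is read. The number of repairs is Poisson with mean $nT$. Bounded differences therefore shows that the minimum cut is at most $(R-2\varepsilon)n$ w.o.p.

For $t\ge T$, apply this to the interval $[t-T,t]$, connecting the source to the nodes present at its start. Given the graph and the code's randomness, everything the collector sees is a function of the packets crossing the cut. On the event above, these number at most $M-\varepsilon n$. The collector then guesses the file with probability at most $2^{-\varepsilon n}$. ∎

### C. Two properties of the control problem

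For $\sigma=1$ we have $L=|x|-\lambda$, so $L+\frac d{dt}|x|=-\lambda x_\alpha\le0$. Consequently

$$0\le V(x)\le V_T(x)\le|x|.$$

The first lemma finds a sampling law at which repair corrects small rank deficits faster than failures create them.

*Lemma 3:* From any $x\ne0$, a control with arbitrarily small cost $\int L\,dt$ reaches a point satisfying

$$d\,x_1\pi_{j-1}>x_j\qquad(1\le j\le\alpha).\tag{8}$$

*Proof:* For a constant $\ell>0$, the equation $\dot x=\ell u-x$ has the fixed point $x^{(\ell)}=(r,r^2,\dots,r^\alpha)$, where $r=\ell/(1+\ell)$. Coupling two counters at their first reset shows that the total variation distance to this point contracts by a factor $e^{-t}$.

First use $\sigma=0$, which costs nothing. Then $\lambda=dx_1$ and $\dot x_1=x_1(d-1-dx_1)$, so $x_1\to1-1/d$ and $\lambda\to d-1$. From $\dot x_j=\lambda x_{j-1}-(\lambda+1)x_j$, induction gives $x\to x^{(d-1)}$. Fix a small $s>0$ and put $\ell=d-1-s$. Wait until $x_1\ge r$ and $\|x-x^{(\ell)}\|=O(s)$.

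Now follow $\dot x=\ell u-x$. This keeps $x_1\ge r$ and gives $\|x(t)-x^{(\ell)}\|=O(se^{-t})$. Along this path,

$$\ell<\lambda(x,0)=dx_1\le\ell+O(s),\qquad\lambda(x,\sigma)\le dx_1-d\pi_1\sigma,$$

and $\pi_1$ is bounded away from zero. So $\lambda(x(t),\sigma(t))=\ell$ has a continuous solution $\sigma(t)=O(s)$, and this control produces the path. Its running cost is $L\le\alpha d\sigma=O(s)$.

After time $s^{-1/2}$, the total cost is $O(\sqrt s)$ and the distance to $x^{(\ell)}$ is $o(s)$. At $x^{(\ell)}$ we have $dx_1\pi_{j-1}-x_j=r^js/(d-s)$. Hence (8) holds at the endpoint when $s$ is small. ∎

The second lemma builds a smooth barrier that the rank profile is unlikely to cross.

*Lemma 4:* Let $m>0$ and $\varepsilon,\sigma_0\in(0,1)$. There are $\eta>0$ and a smooth function $\varphi$ on the interior of $\Delta$ such that $Q=\{\varphi\ge0\}$ is compact and the following hold.

(a) $\varphi(x)\le\min\{|x|,m\}-\varepsilon$.

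(b) For each $x\in\Delta$, some interior point $x'$ has $\|x-x'\|_1\le\varepsilon$ and $\varphi(x')\ge\min\{V(x),m\}-7\varepsilon$.

(c) $L+b\cdot\nabla\varphi\ge\eta$ for all $x\in Q$ and $\sigma\in[\sigma_0,1]$.

*Proof:* Put $\theta=\varepsilon/\alpha$, $\xi=\theta\sigma_0^d/(d+1)$, $\eta=\xi\varepsilon/(4\alpha)$ and $T=\alpha/\eta$. Define

$$U(x)=\min\Big\{m,\ \frac1T\int_0^TV_t(x)\,dt\Big\}.$$

This function is Lipschitz by Grönwall's inequality. It lies between $\min\{V,m\}$ and $\min\{|x|,m\}$.

Using a constant control $\sigma$ for time $h$ gives $V_{t+h}(x)\le hL+V_t(x+hb)+O(h^2)$. Average over $t\in[0,T]$ and use $0\le V_t\le\alpha$. Since $L\ge0$, the resulting inequality survives truncation at $m$:

$$U(x)\le h(L+\alpha/T)+U(x+hb)+O(h^2).$$

Thus $L+b\cdot\nabla U\ge-\eta$ for all $\sigma$, wherever $U$ is differentiable.

We next make this inequality strict. Let $w=(1-\theta)U-\xi x_d-2\varepsilon$, recalling that $x_d=0$ if $\alpha<d$. Then

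$$\min\{V,m\}-4\varepsilon\le w\le\min\{|x|,m\}-2\varepsilon.$$

For $\sigma\ge\sigma_0$, the event $N_d=d$ gives $L\ge\sigma_0^d(x_1-x_d)$. Also $b\cdot\nabla(-x_d)\ge x_d-d(x_1-x_d)$. This is trivial if $\alpha<d$, and follows from $\lambda\le d$ and $\pi_{d-1}\le x_1-x_d$ if $\alpha=d$. Hence, almost everywhere,

$$L+b\cdot\nabla w\ge\theta L+\xi\big(x_d-d(x_1-x_d)\big)-\eta\ge\xi x_1-\eta.\tag{9}$$

It remains to handle the boundary and to smooth. Let $B=\sum_{j=0}^\alpha\ln\pi_j\le0$. Every control has $\dot\pi_j\ge-(d+1)\pi_j$, so $b\cdot\nabla B\ge-(d+1)^2$.

Let $x\mapsto x'$ shrink $\Delta$ toward an interior point, so slightly that $\|x-x'\|_1\le\varepsilon$ and $|w(x)-w(x')|\le\varepsilon$ for all $x$. Choose $\nu>0$ with $\nu(d+1)^2\le\eta$ and $\nu B(x')\ge-\varepsilon$ for all $x$.

Extend $w$ to a Lipschitz function on $\mathbb R^\alpha$, and convolve it with a smooth probability density of small support to obtain $\tilde w$. The gradient of $w$ is bounded, and $L$ and $b$ are uniformly continuous. So for small enough support, $|\tilde w-w|\le\varepsilon$, and $\tilde w$ satisfies (9) with an additional loss of at most $\eta$ on the compact interior set $\{\nu B\ge-m\}$.

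Take $\varphi=\tilde w+\nu B$. Properties (a) and (b) follow from the bounds above. On $Q$ we have $\nu B\ge-m$, so $Q$ is compact. By (a), $x_1\ge\varepsilon/\alpha$ on $Q$. There $L+b\cdot\nabla\varphi\ge\xi\varepsilon/\alpha-3\eta=\eta$. ∎

### D. Proof of Theorem 1(i)

**Parameters.** Fix $m$ with $R<m<C(a)$. By Lemma 3 and concatenation of controls, there is a point $x^\circ$ satisfying (8) with $V(x^\circ)>m$. Choose $\delta^\circ\in(0,1)$ and $\zeta>0$ so that $x^*=x^\circ+\delta^\circ u(x^\circ)$ satisfies

$$d\,x_1^*\pi_{j-1}^*\ge(1+\zeta)x_j^*\qquad(1\le j\le\alpha).\tag{10}$$

Note that $|x^*|\ge|x^\circ|\ge V(x^\circ)>m$. Choose $\varepsilon\in(0,1)$ so small that, with $\rho=24\varepsilon/\delta^\circ+2\varepsilon$,

$$R\le m-11\varepsilon,\qquad(1-\varepsilon)^2(1-2d\rho)(1+\zeta)\ge1.\tag{11}$$

Take $\varphi,Q,\eta$ from Lemma 4 with $\sigma_0=\varepsilon/(4\alpha)$, and put $\omega=\eta/(8d+4)$. Choose $\delta\in(0,1)$ so that, for all $x\in Q$, the points $x+\delta u$ and $(1-\delta)x$ are interior and

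$$\frac{\varphi(x+\delta u)-\varphi(x)}\delta\ge u\cdot\nabla\varphi-\frac\omega2,\qquad\frac{\varphi(x)-\varphi((1-\delta)x)}\delta\le x\cdot\nabla\varphi+\frac\omega2.$$

Put $\kappa=\min\{\varepsilon,\omega\delta/2\}$. Finally, take $J$ large and $e_q$ small in terms of all these constants. In particular, we require $\alpha e_q<\min\{\varepsilon/2,\,|x^*|-m\}$. This determines $q_0$, independently of $n$.

We run the code in dimension $K=\lceil mn\rceil$, and reduce to dimension $M$ at the end.

**Good states.** All profiles are 1-Lipschitz in the $\ell_1$ norm. So there is a finite set $Q_0\subseteq Q$, independent of $n$, such that $\psi\ge\varphi-\kappa/2$ on $Q_0$ implies $\psi\ge\varphi-\kappa$ on $Q$. Call a state *good* if

$$\sum_vW_v=\mathbb F_q^K\qquad\text{and}\qquad\psi\ge\varphi-\kappa/2\ \text{ on }Q_0.$$

Outside $Q$ we have $\psi\ge0>\varphi$. Hence a good state has $\psi\ge\varphi-\kappa$ throughout the interior. By Lemma 4(b), it satisfies

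$$\psi\ge\min\{V,m\}-9\varepsilon\quad\text{on }\Delta.\tag{12}$$

The next two lemmas protect the two conditions in the definition of a good state.

*Lemma 5:* In a good state, $D(x)\ge\eta/2$ at every $x\in Q_0$ with $\psi(x)\le\varphi(x)$.

*Proof:* The profile is below $\varphi$ at $x$ and above $\varphi-\kappa$ at the neighbouring points. Therefore

$$\frac{\psi(x+\delta u)-\psi(x)}\delta\ge u\cdot\nabla\varphi-\omega.$$

Using also the concavity in Lemma 1(a),

$$x\cdot\nabla\psi\le\frac{\psi(x)-\psi((1-\delta)x)}\delta\le x\cdot\nabla\varphi+\omega.$$

Since $\psi(x)\le m-\varepsilon$, w.o.p. every $S'$ in the definition of $\mu_J(S_x)$ has codimension at least $\varepsilon n/2$. The nodes span the whole space, so at least $\varepsilon n/(2\alpha)$ of them have $W_v\not\subseteq S'$. Hence $\mu_J(S_x)\ge\sigma_0$. Together with Lemma 2(a), this gives, with probability $1-o(1)$,

$$\mu_J(S_x)\ge\sigma:=\max\{\sigma_0,\ u\cdot\nabla\varphi-2\omega\}.$$

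In particular $\sigma\le1$. By Lemma 2(b) and the choice of $J$ and $q$, we have $G\ge g(x,\sigma)-\eta/4$ for large $n$. Now $g=L+\lambda\sigma$ and $0\le\lambda\le d$, so Lemmas 1(b) and 4(c) give

$$D\ge L+b\cdot\nabla\varphi-(2d+1)\omega-\eta/4\ge\eta/2.\qquad∎$$

*Lemma 6:* In a good state, $D(x^*)\ge-e^{-cn}$.

*Proof:* We first show that $\mu(S_{x^*})\le\rho$ w.o.p. Build $S_{x^*}$ from $S_{x^\circ}$ by visiting the nodes in order, giving each node with $F_v<\alpha$ an extra probe with probability $\delta^\circ$. By (12), w.o.p. $\dim S_{x^\circ}\ge(m-10\varepsilon)n$. The extra probes can then add at most $11\varepsilon n$ dimensions.

Call $v$ *open* if $F_v<\alpha$ and $W_v$ is not contained in the current span when $v$ is visited. An open node increases the dimension with conditional probability at least $\delta^\circ/2$. By Azuma's inequality, w.o.p. at most $24\varepsilon n/\delta^\circ$ nodes are open.

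Any other node with $W_v\not\subseteq S_{x^*}$ had $\alpha$ original probes that failed to span $W_v$. W.o.p. there are at most $(e_q+\varepsilon)n\le2\varepsilon n$ such nodes. This proves the claim.

Now condition on $S=S_{x^*}$ and write $\mu=\mu(S)$. Each download lies outside $S$ with probability exactly $\mu$. Any two both do so with probability at most $\mu^2n/(n-1)\le2\mu^2$. So exactly one download lies outside $S$ with probability at least $d\mu(1-2d\mu)$. In that case a probe of the newcomer lies outside $S$ with probability at least $(1-e_q)^2$, for either code. The newcomer is probed with probability $x_1^*$. Therefore

$$G(x^*)\ge(1-\varepsilon)^2(1-2d\rho)\,d\,x_1^*\,\mathbb E\mu-e^{-cn}.$$

On the other hand, (10) and Lemma 1(a), (c) give

$$x^*\cdot\nabla\psi(x^*)\le\frac{d\,x_1^*}{1+\zeta}\,\mathbb E\mu.$$

The lemma follows from (11) and Lemma 1(b). ∎

**The initial state.** Condition on the coefficients used to probe the initial nodes. Then $S_x$ is spanned by $\sum_vr_v$ independent uniform vectors, where $r_v$ is the rank of the coefficient matrix at $v$. The $r_v$ are independent, with mean at least $|x|-\alpha e_q$.

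Write $\psi_i$ for the profile after $i$ repairs. The facts on uniform matrices give $\mathbb E\psi_0(x)\ge\min\{|x|,m\}-\varepsilon/2-o(1)$. Bounded differences over the initial nodes, with Lemma 4(a), shows that $\psi_0\ge\varphi$ on $Q_0$ w.o.p. Since $|x^*|-\alpha e_q>m$, the initial span $S_{x^*}$ is the whole space w.o.p. Hence

$$\mathbb E[K-n\psi_0(x^*)]\le e^{-cn}.\tag{13}$$

**The state stays good.** Let $\tau$ be the first index $i\ge0$ at which the state is not good. We bound the two ways in which this can happen.

For $x\in Q_0$, put $Y_i=n(\varphi(x)-\psi_i(x))$. Its increments are at most $\alpha$ in absolute value. By Lemma 5, they have conditional mean at most $-\eta/2$ whenever $i<\tau$ and $Y_i\ge0$. So for a small constant $\gamma>0$, the conditional mean of $e^{\gamma Y_{i+1}}$ is at most $e^{\gamma Y_i}$ in that case. If $Y_i<0$, then $e^{\gamma Y_{i+1}}\le e^{\gamma\alpha}$. From any initial state with $Y_0\le0$, it follows that

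$$\mathbb Ee^{\gamma Y_{i\wedge\tau}}\le1+ie^{\gamma\alpha},\qquad\Pr(\tau\le i,\ Y_\tau>\kappa n/2)\le(1+ie^{\gamma\alpha})e^{-\gamma\kappa n/2}.$$

Next put $Z_i=K-n\psi_i(x^*)\ge0$. By (13) and Lemma 6, $\mathbb EZ_{i\wedge\tau}\le(i+1)e^{-cn}$. If the nodes do not span $\mathbb F_q^K$ at index $\tau$, then $Z_\tau\ge1$, and Markov's inequality applies.

Summing these finitely many bounds and decreasing $c$, we obtain

$$\Pr(\tau\le i)\le(i+1)e^{-cn}.$$

By time $e^{cn/2}$ there are w.o.p. at most $2ne^{cn/2}$ repairs. So w.o.p. the state is good throughout this period.

**Decoding.** The span $S$ of the coding vectors read by a collector contains a copy of $S_{(a,\dots,a)}$. In a good state, (12) and (11) give $\dim S\ge(m-10\varepsilon)n\ge M+\varepsilon n$ w.o.p.

Let $A:\mathbb F_q^K\to\mathbb F_q^M$ be an independent, uniformly random linear surjection. Applying $A$ to all coding vectors gives exactly the code of Section III-A for a file of $M$ packets, since $A$ preserves uniformity and commutes with linear combinations. Decoding fails only if some nonzero linear functional on $\mathbb F_q^M$ vanishes on $A(S)$. Each does so with probability at most $q^{-\dim S}$. The conditional failure probability is thus at most $q^{M-\dim S}\le2^{-\varepsilon n}$. ∎

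### E. Proofs of the corollaries

Both lower bounds use the following consequence of (2). If a Lipschitz function $w$ satisfies $w(x)\le|x|$, and $L+\frac d{dt}w(x(t))\ge0$ almost everywhere along every controlled trajectory, then $V\ge w$.

*Proof of Corollary 1:* Here $x$ is a scalar, $u=1-x$ and $g=x(1-(1-\sigma)^d)$. The root $y(x)$ is continuous, and it is positive exactly when $x<1-1/d$. Let $w(x)=\int_0^xy$. By (5),

$$L+b\,w'=L+\lambda(1-x)y-xy\ge g(x,(1-x)y)-xy=0,$$

with equality at $\sigma=(1-x)y$. Hence $V\ge w$.

For $0<x<1-1/d$, use this value of $\sigma$ as a feedback control. Then

$$\dot x=x\big(d(1-x)(1-\sigma)^{d-1}-1\big)<0,$$

because the strictly concave map $y\mapsto1-(1-(1-x)y)^d$ has slope less than one at its positive fixed point. So $x(T)\to0$, and the total cost $w(x)-w(x(T))+x(T)$ tends to $w(x)$. From $x\ge1-1/d$, Lemma 3 reaches the interval $(0,1-1/d)$ at arbitrarily small cost. Since $w$ is nondecreasing, $V=w$ everywhere.

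The inverse of $y$ on $[0,1-1/d)$ is $x=1-(1-(1-y)^{1/d})/y$. Integrating over $y$ and substituting $z=1-y$ gives

$$\int_0^1y(x)\,dx=1-\int_0^1\frac{1-z^{1/d}}{1-z}\,dz=1-\sum_{j\ge1}\Big(\frac1j-\frac1{j+1/d}\Big),$$

which is (4). For $d=2$, integrate $y=(1-2x)/(1-x)^2$. ∎

*Proof of Corollary 2:* For the upper bound, fix $h\ge0$ and a time $t>h$. On the collector's side of a cut, place the output vertices of all nodes it reads, and the input vertices of those younger than $h$. A newcomer that arrived $s$ time units ago survives and is read with probability $z=ae^{-s}$. The same holds independently for each of its helpers. The expected capacity of the cut, divided by $n$, is therefore

$$\alpha ae^{-h}+\int_{ae^{-h}}^ad(1-z)\,dz.$$

By Theorem 1(i) and the cut-set bound, this is at least $C(a)$. Its infimum over $h$ is $C_\infty(a)$.

For the lower bound, put $k=\alpha^{2/3}$, $\theta=1-1/(2\sqrt k)$ and $h_j=\max\{0,1-j/(\theta d)\}$. Define

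$$w(x)=\theta\min\Big\{\sum_{j=1}^\alpha\min\{x_j,h_j\},\ \sum_{j=1}^\alpha h_j-k\Big\}.$$

Along a trajectory, $\dot w=0$ at almost every time when the second term attains the minimum. At other times the set $I=\{j:x_j<h_j\}$ has size $r>k$, and $\dot w=\theta\sum_{j\in I}b_j$ almost everywhere.

For a maximal run $\{i+1,\dots,j\}$ of consecutive elements of $I$, we have $x_i-x_j\ge h_i-h_j=(j-i)/(\theta d)$. Summing over runs gives $\theta\sum_{j\in I}\pi_{j-1}\ge r/d$. Also $\sum_{j\in I}x_j\le\mathbb E\min\{F,r\}$. By (5),

$$L+\dot w\ge g(x,r/d)-\theta\,\mathbb E\min\{F,r\}.\tag{14}$$

A $\mathrm{Binomial}(d,r/d)$ variable $N$ has mean $r$ and variance at most $r$. Hence $\mathbb E\min\{N,r\}\ge r-\sqrt r/2\ge\theta r$. Since $\min\{F,N\}\ge\min\{F,r\}\min\{N,r\}/r$, the right side of (14) is nonnegative. Thus $V\ge w$.

Finally, $C_\infty(a)=\int_0^\alpha\min\{a,1-s/d\}\,ds$, so $\sum_{j=1}^\alpha\min\{a,1-j/d\}\ge C_\infty(a)-1$. Using $h_j\ge1-j/d-(1/\theta-1)$ and $C_\infty(a)\le\alpha$, we obtain

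$$C(a)\ge w(a,\dots,a)\ge C_\infty(a)-2(1-\theta)\alpha-k-1\ge C_\infty(a)-3\alpha^{2/3}.\qquad∎$$
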